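# Inference through multiple identifiability without a phase transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators of a causal effect built from different identification functionals usually share one sample, so their errors are dependent and do not average out. We show that, when the functionals are many, this dependence can be reduced to one common shift.

We assume that the latent targets are i.i.d. from a law $G$ and independent of the sampling errors, that the estimators are asymptotically linear with influence curves of bounded fourth moment, and that a consistent pilot estimate of their covariance is available. The correlations are unrestricted and $G$ needs no moments. The sample size $n$ and the number $J$ of functionals may diverge at any relative rate.

We estimate $G$ translated by the sampling error of a pooled estimator. For Gaussian errors with any known correlation matrix, we attain the rate that is minimax for independent errors. This yields intervals that are asymptotically valid uniformly in $G$: a prediction interval for the target of a new functional, and confidence intervals for the causal effect when the biases have median zero or share their law with calibration functionals.

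Suppose further that the errors are Gaussian and that nearly optimal pooling weights can be spread over many functionals. Then the prediction interval is the shortest possible for every $G$, up to $o(n^{-1/2})$ and an arbitrarily small change of level. The same holds for the confidence intervals under exact identifiability, under a random majority of valid functionals, and under smooth heterogeneity of size up to nearly $\sqrt{J/n}$.

## 1 Introduction

A trial with a small control arm can be supplemented by registries, surveys or earlier trials. Each source, together with each way of adjusting for its differences from the trial, gives another estimate of the treatment effect. The analyst would like the precision of the pooled estimate when these comparisons are sound, and a correct interval when they are not. The difficult case lies in between, where the biases are about as large as the standard errors. All the estimates reuse the treated patients, and many reuse the same controls. Their agreement may therefore reflect shared noise, and their disagreement may reflect either noise or bias.

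The same difficulty arises with multiple instruments, adjustment sets or comparison groups. García Meixide and Ríos Insua (2026) address it by treating the targets of the functionals as draws from a latent law with variance $\tau^2$. Their inference changes at $\tau^2=0$. At zero they give a sandwich confidence interval. At fixed $\tau^2>0$ they give a conformal prediction interval, justified because sampling noise is eventually negligible. Their subsampling interval for the causal effect under centered heterogeneity needs $J/n\to\infty$, and they leave inference with calibration functionals open.

We start from their hierarchy, without its Gaussian and independence working assumptions:

$$
\widehat\psi_j=\psi_j+\xi_j,\qquad \psi_j\overset{\text{iid}}{\sim}G,\qquad \xi_j=\frac1n\sum_{i=1}^nD_j(O_i)+r_j,\qquad j=1,\dots,J. \tag{1}
$$

Here $D_j$ is an influence curve and $r_j$ is a remainder. The causal effect is $\psi^*$, and $\psi_j-\psi^*$ is the identification bias of functional $j$.

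A simple case shows what is at stake. Let $G=N(\psi^*,\tau^2)$, and let the errors be Gaussian with variance $\sigma^2$ and common correlation $\gamma>0$. The split conformal interval then runs between two empirical quantiles of the $\widehat\psi_j$. As $J\to\infty$, its center carries the common noise, while its width reflects only $\tau^2+(1-\gamma)\sigma^2$. Its coverage of a new target $\psi_{J+1}$ tends to

$$
2\Phi\left(z_{1-\alpha/2}\sqrt{\frac{\tau^2+(1-\gamma)\sigma^2}{\tau^2+\gamma\sigma^2}}\right)-1 .
$$

For a nominal 90% interval and $\gamma=0.9$, this is 79% at $\tau=\sigma$ and 42% at $\tau=0$. Here the remedy is clear: deconvolve the independent noise, and account separately for the common shift. We show that every correlation structure can be brought to this form.

We make four contributions, all under Assumptions (A1)–(A4) below.

*First*, for pooling weights $w$ that are sufficiently spread out, we estimate $G$ translated by $w^\top\xi$. A Gaussian smoothing of this law is recovered at a polynomial rate, uniformly over $G$ and over the correlations (Theorems 1 and 2).

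*Second*, we give one prediction interval that is asymptotically valid uniformly over all $G$, including point masses and heavy-tailed laws (Theorem 3).

*Third*, we give uniformly valid confidence intervals for $\psi^*$ when the biases have median zero, and when they are uncentered but share their law with calibration functionals (Theorems 4 and 5). Over a wide range of bias laws, their length is to first order that of a pooled Wald interval computed as if no functional were biased.

*Fourth*, we prove lower bounds for Gaussian errors. They match these lengths whenever spreading out the weights costs negligible variance (Propositions 6 and 7).

Table 1 lists the regimes. All proofs are in the appendices.

**Table 1.** Intervals that are asymptotically valid uniformly over the stated regime. The same prediction interval is used in every row, and the same confidence interval in the first two.

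| Regime | Confidence interval for $\psi^*$ | Prediction interval for $\psi_{J+1}$ |
|---|---|---|
| Exact identifiability | Theorem 4 | Theorem 3 |
| Median-zero biases of any size | Theorem 4 | Theorem 3 |
| Uncentered, with calibration functionals | Theorem 5 | Theorem 3 |
| Uncentered, no further information | $\psi^*$ is not identified | Theorem 3 |

The closest result on learning $G$ is due to Han and Zhang (2026). For correlated Gaussian errors they obtain rates, and lower bounds, in terms of an effective sample size: $J$ divided by the largest eigenvalue of the correlation matrix. With a shared sample this number can stay bounded. Our results show that the loss of consistency concerns only the location of $G$. Fan, Shen, Wang and Wu (2026) estimate the moments of a prior under general regression designs, a setting that includes Gaussian errors with known nonsingular covariance. Here $G$ need not have moments, the errors need not be Gaussian, and the covariance need only be accurate in an entrywise average sense.

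Subtracting the leading factors of a covariance matrix is the idea of Fan, Han and Gu (2012), who estimate the realized factors when the signals are sparse. Related work includes Efron (2007), Azriel and Schwartzman (2015), and Sun and Stephens (2018). We replace sparsity by an arbitrary i.i.d. law and identify the shift that remains.

## 2 Filtering the shared noise

Let $\Sigma_{jl}=E[D_jD_l]/n$. Fix a known scale $\sigma>0$, typically of order $n^{-1/2}$. We assume the following.

**(A1)** *Latent heterogeneity.* The targets $\psi_1,\dots,\psi_{J+1}$ are i.i.d. from an arbitrary law $G$. They are independent of the terms $D_j(O_i)$ and $r_j$.

**(A2)** *Asymptotic linearity.* The $O_i$ are i.i.d., $ED_j=0$, $ED_j^4\le Kn^2\sigma^4$, and $J^{-1}\sum_jEr_j^2\le\rho^2\sigma^2$.

**(A3)** *Approximate covariance.* We are given a nonrandom positive semidefinite matrix $\widehat\Sigma$ with $\max_j\widehat\Sigma_{jj}\le\sigma^2$ and

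$$
\frac1{J^2}\sum_{j,l}(\widehat\Sigma_{jl}-\Sigma_{jl})^2+\frac1J\sum_j(\widehat\Sigma_{jj}-\Sigma_{jj})^2\le\rho^2\sigma^4 .
$$

**(A4)** *Tuning.* The tuning parameter satisfies $3\le L\le\min\{J^{1/10},\,n^{1/8},\,\rho^{-1/2}\}$.

If $\widehat\Sigma$ is estimated from a pilot of $n_0=o(n)$ observations, independently of the latent targets, the assumptions are read conditionally on the pilot. The pilot's contribution to $\xi_j$ has mean square $O(\sigma^2n_0/n)$ and is absorbed in $r_j$.

Whenever $n,J\to\infty$ and $\rho\to0$, we can let $L\to\infty$. All limits below are taken as $L\to\infty$. Unless stated otherwise, they are uniform over everything allowed by (A1)–(A4), for fixed $K$ and $\alpha\in(0,1)$. Constants $c,C>0$ depend only on $K$.

We identify a law with its distribution function and write

$$
G_t(x)=G(x-t),\qquad G\oplus v=G*N(0,v),\qquad Q(G)=\sup_xG([x,x+\sigma]).
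$$

Call nonrandom weights $w$ *admissible* if $w^\top\mathbf 1=1$ and $J\|w\|^2\le L$. Negative weights are allowed. The *pooled sampling error* is $S=w^\top\xi$.

Put $P=I-\mathbf 1\mathbf 1^\top/J$, $\Gamma=P\widehat\Sigma P$ and $\lambda=J\sigma^2/L^2$, and define

$$
A=\lambda(\Gamma+\lambda I)^{-1}P,\qquad B=I-A-\mathbf 1w^\top,\qquad d_j=(A\widehat\Sigma A)_{jj}.
$$

Then $d_j\le4\sigma^2$, $B\mathbf 1=0$, and

$$
\xi=\underbrace{S\mathbf 1}_{\text{common shift}}+\underbrace{B\xi}_{\text{shared factors}}+\underbrace{A\xi}_{\text{weakly correlated noise}}. \tag{2}
$$

Each row of $B$ is a contrast of small Euclidean norm, so it averages away bounded i.i.d. variables. This suggests estimating $B\xi$ by $B\widehat\psi$, which fails if $G$ has heavy tails. We therefore first apply the bounded score

$$
f(x)=L\sigma\tanh\{x/(L\sigma)\}.
$$

Whatever $G$ is, the mean of $f(\psi_j+u-a)$ is nearly affine in $u$ on the scale of the noise. The matrix $B$ removes the intercept, so only the slope has to be estimated.

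Independently of the data, choose three disjoint sets $I_1,I_2,I_3\subset\{1,\dots,J\}$ uniformly at random, each of size $J_0=\lfloor J/3\rfloor$.

(i) *Slope step.* Let $\widehat a$ be the smallest maximizer of
$$\widehat k(a)=J_0^{-1}\sum_{l\in I_1}f'(\widehat\psi_l-a),$$
and let $\widehat\kappa=\widehat k(\widehat a)$.

(ii) *Filtering step.* If $\widehat\kappa<L^3/\sqrt J$, set $\widehat u=0$. Otherwise set
$$
\widehat u_j=\frac{J}{J_0\widehat\kappa}\sum_{l\in I_2}B_{jl}\,f(\widehat\psi_l-\widehat a).
$$

(iii) *Equalization step.* Bring the remaining noise variances to a common value by setting
$$
\widehat F(x)=\frac1{J_0}\sum_{j\in I_3}\Phi\left(\frac{x-\widehat\psi_j+\widehat u_j}{\sqrt{6\sigma^2-d_j}}\right).
$$

## 3 Consistency up to a common shift

For a law $H$, define

$$
e(H)=Q(H)L^{-1/8}+L^4J^{-1/2}.
$$

By (A4), $e(H)\le2L^{-1/8}$.

**Theorem 1 (Reduction to one sampling error).** *Under (A1)–(A4), for every admissible $w$,*

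$$
\Pr\left\{\|\widehat F-G_S\oplus6\sigma^2\|_\infty\le e(G)\right\}\ge1-CL^{-1/8}.
$$

Thus $\widehat F$ behaves as if every functional had the same sampling error $S$, plus independent Gaussian noise. The bound does not involve the eigenvalues of $\Sigma$. The factor $Q(G)$ matters when the heterogeneity is much larger than the noise, because it keeps the error small compared with the effect of a shift of order $\sigma$.

Since $e(G_S)=e(G)$, the set

$$
\mathcal G=\{H:\|\widehat F-H\oplus6\sigma^2\|_\infty\le e(H)\} \tag{3}
$$

contains $G_S$ with probability tending to one. This is an $F$-localization in the sense of Ignatiadis and Wager (2022), applied to a randomly translated prior.

For a point estimate, enumerate the finitely supported laws with rational atoms and masses. Let $\widehat H$ be the first with $\|\widehat F-\widehat H\oplus6\sigma^2\|_\infty\le3L^{-1/8}$, or a point mass at zero if there is none. We measure error by

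$$
d(H,H')=\sup\left\{\left|\int\varphi\,d(H-H')\right|:\ \varphi:\mathbb R\to[0,1]\text{ monotone and }\sigma^{-1}\text{-Lipschitz}\right\}.
$$

**Theorem 2 (Deconvolution under arbitrary correlation).**

*(i) Under (A1)–(A4), for every admissible $w$, we have $d(\widehat H,G_S)\le C/\sqrt{\log L}$ with probability at least $1-CL^{-1/8}$.*

*(ii) Let $\xi\sim N(0,\sigma^2I)$ and $w=\mathbf 1/J$, with $J$ large. For every estimator $\widetilde H$ there is a $G$ under which $d(\widetilde H,G_S)\ge c/\sqrt{\log J}$ with probability at least $1/3$.*

Part (ii) is the classical logarithmic barrier (Carroll and Hall, 1988; Fan, 1991), included for comparison. If the errors are Gaussian with known covariance and variances at most $\sigma^2$, we may take $\rho=0$, $n$ arbitrarily large and $L=J^{1/10}$. Part (i) then gives the rate $1/\sqrt{\log J}$ for every correlation matrix. Up to a translation, independent errors already have the worst rate.

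From now on, $w$ minimizes $w^\top\widehat\Sigma w$ among admissible weights, and $\widehat V$ is the minimum. We write

$$
V_L=\min_{w\text{ admissible}}w^\top\Sigma w,\qquad h=(\log L)^{-1/4}.
$$

By Lemma 4, $|\widehat V-V_L|\le\sigma^2/L$, and $S$ is approximately $N(0,\widehat V)$.

## 4 Prediction intervals for a new functional

Let $\Lambda_\alpha(H)$ be the length of the shortest closed interval with $H$-probability at least $1-\alpha$. If $G_S$ were observed, the relevant law for prediction would be that of $\psi_{J+1}-S$, which is approximately $G\oplus V_L$. The following procedure estimates the shortest interval of this law.

(i) *Predictive law.* Draw an independent $Z\sim N(0,1)$. Let $\widehat q$ be the quantile function of $\widehat H_{h\sigma Z}\oplus(\widehat V+h^2\sigma^2)$.

(ii) *Candidates.* Draw $m=\lceil h^{-1/3}\rceil$ independent pairs $(u_k,u_k')$ uniformly from
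$$T=\{(u,u'):0<u<u'<1,\ u'-u\ge1-\alpha\}.$$

(iii) *Selection.* Let $C_{\rm pred}$ be the shortest of the intervals $[\widehat q(u_k),\widehat q(u_k')]$.

The small extra shift $h\sigma Z$ handles designs in which $V_L$ is nearly zero. The random candidates prevent near ties in length from being broken in a way that depends on $S$.

**Theorem 3 (Uniform prediction).** *Under (A1)–(A4), uniformly over all laws $G$,*

$$
\Pr(\psi_{J+1}\in C_{\rm pred})\ge1-\alpha-o(1).
$$

*For each fixed $\beta\in(0,\alpha)$, again uniformly,*

$$
\Pr\left\{|C_{\rm pred}|\le\Lambda_{\alpha-\beta}(G\oplus V_L)+\beta\sigma\right\}\to1 .
$$

Under exact identifiability the benchmark $\Lambda_\alpha(G\oplus V_L)$ is the Wald length $2z_{1-\alpha/2}\sqrt{V_L}$. For $G=N(\psi^*,\tau^2)$ it is $2z_{1-\alpha/2}\sqrt{\tau^2+V_L}$. One procedure covers the whole range $0\le\tau<\infty$, including the range $\tau\asymp n^{-1/2}$ in which the conformal interval can undercover.

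## 5 Confidence intervals for the causal effect

### 5.1 Median-zero biases

Some assumption must connect $G$ to $\psi^*$. Mean-zero biases alone cannot support an informative interval that is valid for every $G$, because an event too rare to be observed can move the mean arbitrarily (Bahadur and Savage, 1956). We assume instead that $\psi^*$ is a median of $G$. This includes symmetric biases. It also includes the case where each functional is valid with probability at least one half, even if all the invalid ones err in the same direction.

Let $\mathcal M$ be the set of all medians of laws in $\mathcal G$. Define

$$
C_{\rm med}=\left[\inf\mathcal M-z_{1-\alpha/2}\widehat V^{1/2}-h\sigma,\ \ \sup\mathcal M+z_{1-\alpha/2}\widehat V^{1/2}+h\sigma\right], \tag{4}
$$

and report the real line if $\mathcal M$ is empty. The endpoints are extrema over sections of a Borel set, so they are universally measurable. Write $q_G(u)=\inf\{x:G(x)\ge u\}$ and $\bar Q=Q(G)+L^5J^{-1/2}\le2$.

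**Theorem 4 (Median-centered heterogeneity).** *Assume (A1)–(A4). Uniformly over all $G$ having $\psi^*$ as a median,*

$$
\Pr(\psi^*\in C_{\rm med})\ge1-\alpha-o(1),
$$

*and with probability tending to one,*

$$
|C_{\rm med}|\le2z_{1-\alpha/2}\sqrt{V_L}+o(\sigma)+q_G(\tfrac12+h\bar Q)-q_G(\tfrac12-h\bar Q). \tag{5}
$$

*In particular:*

*(a) If $G(\{\psi^*\})\ge p$ for a fixed $p>1/2$, the right side of (5) is $2z_{1-\alpha/2}\sqrt{V_L}+o(\sigma)$, whatever the rest of $G$ is.*

*(b) Let $G$ be the law of $\psi^*+\tau X$, where $X$ has a fixed law with median zero and a bounded density that is bounded away from zero near the origin. Then, uniformly in $\tau\ge0$, the right side of (5) is*

$$
2z_{1-\alpha/2}\sqrt{V_L}+o(\sigma)+o(L^5\tau/\sqrt J).
$$

Part (a) requires no separation between valid and invalid functionals, and $V_L$ is computed from all $J$ of them. In part (b), the Wald length is retained for $\tau\le\sigma\sqrt J/L^5$. Since $L$ may diverge arbitrarily slowly, this covers any prescribed range $\tau=o(\sigma\sqrt J)$. Proposition 6 shows that the Wald length cannot be retained at $\tau\asymp\sigma\sqrt J$. Coverage holds in every case, including fixed $\tau$ with $J=O(n)$.

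### 5.2 Uncentered biases and calibration functionals

A calibration functional applies an identification strategy to a contrast whose causal effect is known to be zero. Using null contrasts to learn a bias distribution goes back to Schuemie et al. (2014) and Wu et al. (2026). García Meixide and Ríos Insua (2026) ask for its theory when the estimators share a sample.

Suppose we observe two families,

$$
\widehat\psi_j=\psi^*+\varepsilon_j+\xi_j,\qquad \widehat\psi_j^{\,0}=\varepsilon_j^0+\xi_j^0,\qquad j=1,\dots,J. \tag{6}
$$

Choose admissible weights $w$ and $w^0$ to minimize the variance of $w^\top\xi-(w^0)^\top\xi^0$ computed from $\widehat\Sigma$, now a $2J\times2J$ matrix. Call the minimum $\widehat V^{\rm cal}$, and let $V_L^{\rm cal}$ be the corresponding minimum under $\Sigma$.

Construct the sets $\mathcal G$ and $\mathcal G^0$ in (3) from the two families, and let

$$
\mathcal T=\{t:\ H_t\in\mathcal G\text{ for some }H\in\mathcal G^0\}.
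$$

Define $C_{\rm cal}$ by (4), with $\mathcal T$ and $\widehat V^{\rm cal}$ in place of $\mathcal M$ and $\widehat V$.

**Theorem 5 (Calibration).** *In (6), let the $2J$ biases be i.i.d. from an arbitrary law $G$, independent of the sampling errors as in (A1). Let the stacked errors satisfy (A2)–(A3) with $\rho/2$ in place of $\rho$, and assume (A4). Then, uniformly in $G$ and $\psi^*$,*

$$
\Pr(\psi^*\in C_{\rm cal})\ge1-\alpha-o(1).
$$

*If also $Q(G)\ge L^5/\sqrt J$, then with probability tending to one,*

$$
|C_{\rm cal}|\le2z_{1-\alpha/2}\sqrt{V_L^{\rm cal}}+o(\sigma).
$$

The condition on $Q(G)$ asks only that some window of width $\sigma$ carry enough probability. It involves no centering, smoothness or moments.

## 6 Lower bounds

Let $V_\infty$ and $V_\infty^{\rm cal}$ be the minimum variances without the constraint $J\|w\|^2\le L$. These are the generalized least squares variances. For nonsingular $\Sigma$, $V_\infty=(\mathbf 1^\top\Sigma^{-1}\mathbf 1)^{-1}$.

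**Proposition 6 (Oracle bounds).** *Let the errors be exactly $N(0,\Sigma)$ and independent of the latent targets. Suppose that $\Sigma$ is known, and that $G$ is known up to translation. Consider a possibly randomized interval that, at every value of the unknown location parameters, has coverage at least $1-\alpha$ and has length at most $\ell$ with probability at least $1-\beta$, where $\alpha+\beta<1$. Put $z'=z_{1-(\alpha+\beta)/2}$.*

*(i) If the target is $\psi_{J+1}$, then $\ell\ge\Lambda_{\alpha+\beta}(G\oplus V_\infty)$.*

*(ii) If the target is the location $\psi^*$ of $G$, then $\ell\ge2z'\sqrt{V_\infty}$. For $G=N(\psi^*,\tau^2)$, moreover, $\ell\ge2z'\sqrt{V_\infty+\tau^2/J}$.*

*(iii) If the target is $\psi^*$ in (6), then $\ell\ge2z'\sqrt{V_\infty^{\rm cal}}$.*

The upper and lower bounds therefore meet when $V_L-V_\infty=o(\sigma^2)$, or when the analogous condition holds for calibration. This says that no small group of functionals is indispensable for efficiency. It holds automatically when the functionals are sampled from a population.

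**Proposition 7 (A population of functionals).** *Fix the law of $O$ and let $\sigma^2\asymp1/n$. Draw $D_1,D_2,\dots$ independently from a fixed distribution on a separable subspace of mean-zero $L^2$ functions, and then hold them fixed. For almost every draw, $V_L-V_\infty=o(\sigma^2)$ as $J,L\to\infty$.*

The $o(\sigma)$ terms are negligible relative to the lengths whenever $V_\infty\ge c\sigma^2$. This is the usual situation with one sample. If all the estimators are regular for $\psi^*$ in a model with efficiency bound $v_0>0$, then every affine combination of their influence curves is an influence curve, and so $V_\infty\ge v_0/n$.

## 7 Discussion

With many exchangeable functionals, the boundary $\tau^2=0$ does not require a change of inferential method. Contrasts reveal the shared factors, and deconvolution removes the weakly correlated noise. What remains is the error of one pooled estimator.

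Other approaches make different trade-offs. Andrews, Barnhard and Carlson (2026) obtain average coverage under rotation-invariant priors on misspecification, and Kline (2026) corrects GMM estimates and standard errors under exchangeable misspecification. Zheng, Zhou and Zhu (2026) give finite-sample prediction sets for latent variables when the observations are conditionally independent. Kang et al. (2022) and Guo (2023) obtain robust intervals with invalid instruments through unions or searches, without assuming random biases. Burman, Datta and Ogburn (2026) give pointwise inference under a plurality rule.

Our efficiency results depend on (A1). Biases aligned with the leading eigenvectors of $\Sigma$ can imitate sampling error, and (A1) excludes such alignment. The results are therefore compatible with the limits on adaptation under worst-case misspecification (Armstrong and Kolesár, 2021).

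There are three further limitations. Coverage is asymptotic, the exponents are not optimized, and we make no claim about performance with a few dozen functionals. When $V_\infty=o(\sigma^2)$, as with independent studies, the intervals remain valid, but the $o(\sigma)$ terms may dominate their length. Finally, for $\tau$ of order $\sigma\sqrt J$ or larger, we determine the optimal confidence interval length only up to a factor that may diverge arbitrarily slowly.

## Appendix A. Proofs of main results

We rescale so that $\sigma=1$. For $v\in\mathbb R^J$, write $|v|_J=\|v\|/\sqrt J$. Put

$$
X_i=D(O_i)/\sqrt n,\qquad \xi^\circ=n^{-1/2}\sum_iX_i=\xi-r,\qquad \eta=A\xi^\circ .
$$

By (A2), the coordinates of $X_i$ and $\xi^\circ$ have fourth moments at most $C$, and $E|\xi|_J^2\le C$. Let $W_1$ denote the $L^1$ distance between distribution functions. Lemmas 1–5 are in Appendix B.

We use four standard facts.

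**(F1)** For $m$ independent real variables, not necessarily identically distributed, the empirical distribution function differs from its mean by at most $C/\sqrt m$ in expected supremum norm. This follows from symmetrization and Doob's inequality.

**(F2)** If $I$ is a uniformly random set of size $J_0$ and $s_l=(J/J_0)1\{l\in I\}$, then $Es_l=1$ and $E\{\sum_la_l(s_l-1)\}^2\le C\|a\|^2$ for every fixed $a$.

**(F3)** Let $\varphi$ on $\mathbb R$ or $\mathbb R^2$ have derivatives of orders one to three bounded by $b$, and let $Y_i$ be centered and i.i.d. Replacing $n^{-1/2}\sum_iY_i$ by a Gaussian vector with the same covariance changes $E\varphi$ by at most $Cb\,E\|Y_1\|^3/\sqrt n$ (Lindeberg replacement). Replacing $N(0,\Omega)$ by $N(0,\Omega')$ changes it by at most $Cb\sum_{j,l}|\Omega_{jl}-\Omega'_{jl}|$ (Gaussian interpolation).

**(F4)** For any law $H$, the density of $H\oplus1$ is at most $CQ(H)$ everywhere, and the density of $H\oplus6$ is at least $cQ(H)$ on some unit interval. For the first claim, sum over unit intervals. For the second, keep only a unit interval of nearly maximal mass.

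### Proof of Theorem 1

Condition on the sampling errors, the split, and the targets indexed by $I_1\cup I_2$. This fixes $\widehat u$, while the targets indexed by $I_3$ remain i.i.d. from $G$. Let $\bar F$ be the conditional mean of $\widehat F$.

The function $\widehat F$ is the average, over auxiliary standard normal variables $Z_j$, of the empirical distribution function of

$$
\widehat\psi_j-\widehat u_j+\sqrt{6-d_j}\,Z_j,\qquad j\in I_3.
$$

These variables are conditionally independent. By Jensen's inequality and (F1), $E\|\widehat F-\bar F\|_\infty\le C/\sqrt J$.

By (2),

$$
\xi_j-\widehat u_j=S+\eta_j+(Ar)_j+(B\xi-\widehat u)_j .
$$

Hence $\bar F=(G_S\oplus1)*\widehat\nu$, where

$$
\widehat\nu=\frac1{J_0}\sum_{j\in I_3}N\big(\eta_j+(Ar)_j+(B\xi-\widehat u)_j,\ 5-d_j\big).
$$

Let $\nu$ be the same mixture with means $\eta_j$. Coupling the components and using $\|A\|_{\rm op}\le1$ gives

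$$
W_1(\widehat\nu,\nu)\le C\big(|r|_J+|B\xi-\widehat u|_J\big).
$$

Also $G_S\oplus6=(G_S\oplus1)*N(0,5)$. The density bound in (F4) therefore yields

$$
\|\bar F-G_S\oplus6\|_\infty\le CQ(G)\left\{W_1(\nu,N(0,5))+|r|_J+|B\xi-\widehat u|_J\right\}.
$$

Apply Lemma 2 to the first term, (A2) to the second and Lemma 3 to the third. With the event $\mathcal E$ of Lemma 3,

$$
E\left[\|\widehat F-G_S\oplus6\|_\infty1_{\mathcal E}\right]\le C\left\{Q(G)L^{-1/4}+L^{7/2}J^{-1/2}\right\}\le CL^{-1/8}e(G).
$$

Markov's inequality and $\Pr(\mathcal E^c)\le C/L$ finish the proof. ∎

Below, the *good event* is the event in Theorem 1.

### Proof of Theorem 2

(i) Since $d\le1$, we may assume that $L$ is large. Any law can be approximated, after smoothing and in supremum norm, by rational finitely supported laws. So on the good event the search defining $\widehat H$ succeeds, and

$$
\|\widehat H\oplus6-G_S\oplus6\|_\infty\le5L^{-1/8}.
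$$

Lemma 5(ii) gives $\|(\widehat H-G_S)*p_b\|_\infty\le CL^{-1/16}$, where $b=8/\sqrt{\log L}$.

Let $\varphi$ be as in the definition of $d$. Its total variation is at most one, so its integrals against the two smoothed laws differ by at most $CL^{-1/16}$. It is 1-Lipschitz, so smoothing by $p_b$ changes each integral by at most $Cb$. This proves (i).

(ii) Let $\phi$ be the standard normal density and $\omega^2=8\log J$. Consider the laws $G^{(0)}$ and $G^{(1)}$ with densities $\phi(x)$ and $\phi(x)(1+\sin\omega x)$.

After convolution with $N(0,1)$, their density ratio is $1+e^{-\omega^2/4}\sin(\omega x/2)$. The two laws of the $J$ observations are thus within $Je^{-\omega^2/4}=1/J$ in total variation.

Integration by parts gives

$$
G^{(1)}(x)-G^{(0)}(x)=-\phi(x)\cos(\omega x)/\omega+O(\omega^{-2}).
$$

Taking $\varphi'(x)=1\{0\le x\le1,\ \cos\omega x>0\}$ shows that $d(G^{(0)},G^{(1)})\ge c/\omega$. By the two-point testing bound, under one of these laws any estimator is at distance at least $c/(2\omega)$ from $G$ with probability at least $(1-1/J)/2$. Finally, $d(G,G_S)\le|S|=O_p(J^{-1/2})$. ∎

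### Proof of Theorem 3

Let $v=\widehat V+h^2$, $\Pi=G\oplus v$ and $S'=S+hZ$. Let $q$ be the quantile function of $\Pi$, extended by $-\infty$ and $+\infty$ outside $(0,1)$. It is strictly increasing on $(0,1)$.

The map $u\mapsto h\Phi((x-u)/\sqrt v)$ is allowed in the definition of $d$. On the good event, the proof of Theorem 2(i) therefore gives

$$
\|\widehat H_{hZ}\oplus v-\Pi_{S'}\|_\infty\le\frac{C}{h\sqrt{\log L}}=Ch=:\epsilon .
$$

Consequently

$$
q(u-\epsilon)\le\widehat q(u)-S'\le q(u+\epsilon),\qquad 0<u<1. \tag{7}
$$

*Stability of the selection.* Put

$$
\ell_k=q(u_k')-q(u_k),\qquad \ell_k^\pm=q(u_k'\pm\epsilon)-q(u_k\mp\epsilon).
$$

Let $k^\circ$ minimize $\ell_k$. It depends only on the auxiliary pairs, and ties have probability zero. By (7), the estimated length of candidate $k$ lies in $[\ell_k^-,\ell_k^+]$.

Translating the uniform law on $T$ by $(\mp\epsilon,\pm\epsilon)$ changes it by at most $C\epsilon/\alpha$ in total variation. So, for $k\ne l$,

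$$
\Pr(\ell_k^+<\ell_l^-)\ge\Pr(\ell_k<\ell_l)-C\epsilon/\alpha .
$$

The event on the left is contained in $\{\ell_k<\ell_l\}$. A union bound shows that, outside an event of probability $Cm^2\epsilon/\alpha=o(1)$, we have $\ell_{k^\circ}^+<\ell_l^-$ for every $l\ne k^\circ$. The procedure thus selects $k^\circ$ with probability tending to one.

*Coverage.* When it does, and the good event holds, (7) gives

$$
C_{\rm pred}\supseteq S'+\left[q(u_{k^\circ}+\epsilon),\ q(u'_{k^\circ}-\epsilon)\right].
$$

Apply Lemma 4 to $u\mapsto\Phi((x-u)/h)$. It shows that the distribution function of $S'$ is within $C/(Lh^3)=o(1)$ of $N(0,v)$. Since $\psi_{J+1}$ is independent of $S'$, the distribution function of $\psi_{J+1}-S'$ is within $o(1)$ of $\Pi$. This variable is independent of the auxiliary pairs. The coverage is therefore at least $1-\alpha-2\epsilon-o(1)$.

*Length.* Put $\delta=\beta/2$. Take a shortest interval of $\Pi$-probability $1-\alpha+\delta$, and let $a$ be its lower tail probability. The square

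$$
a+\tfrac\delta4<u<a+\tfrac\delta2,\qquad a+1-\alpha+\tfrac\delta2<u'<a+1-\alpha+\tfrac{3\delta}4
$$

lies in $T$ and has fixed positive area. With probability tending to one, some pair falls in it. Once $\epsilon\le\delta/4$, (7) bounds the length of that candidate by $\Lambda_{\alpha-\delta}(\Pi)$.

Finally, $v-V_L\to0$. So $\Pi$ and $G\oplus V_L$ can be coupled to differ by at most $\delta$ with probability at least $1-\delta$, for all large $L$. Hence $\Lambda_{\alpha-\delta}(\Pi)\le\Lambda_{\alpha-\beta}(G\oplus V_L)+\beta$. ∎

### Proof of Theorem 4

On the good event, $G_S\in\mathcal G$, so $\psi^*+S\in\mathcal M$. Apply Lemma 4 to a smooth function that rises from zero to one as its argument passes, in absolute value, from $z_{1-\alpha/2}\widehat V^{1/2}$ to $z_{1-\alpha/2}\widehat V^{1/2}+h$. This gives

$$
\Pr\left(|S|>z_{1-\alpha/2}\widehat V^{1/2}+h\right)\le\alpha+C/(Lh^3), \tag{8}
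$$

which proves coverage.

For the length, work on the good event with $L$ large, and take any $H\in\mathcal G$. Parts (i) and (ii) of Lemma 5 give $Q(H)\le C\bar Q$ and

$$
\|(H-G_S)*p_b\|_\infty\le CL^{1/16}e(G)\le CL^{-1/16}\bar Q\le Ch^2\bar Q .
$$

Applying part (iii) to both laws yields

$$
H(x-2h)-Ch^2\bar Q\le G_S(x)\le H(x+2h)+Ch^2\bar Q\qquad\text{for all }x.
$$

For large $L$ we have $Ch^2<h$. Every median of $H$ then lies in

$$
S+\left[q_G(\tfrac12-h\bar Q)-2h,\ \ q_G(\tfrac12+h\bar Q)+2h\right].
$$

Together with $|\widehat V^{1/2}-V_L^{1/2}|\le L^{-1/2}$, this proves (5).

In case (a), both quantiles equal $\psi^*$ once $2h<p-1/2$. In case (b), they coincide if $\tau=0$. If $\tau>0$, the upper bound on the density gives $Q(G)=O(1/\tau)$. The lower bound near zero then makes the quantile difference $O(\tau h\bar Q)=O(h+hL^5\tau/\sqrt J)$. ∎

### Proof of Theorem 5

Each family satisfies (A1)–(A4). Put

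$$
S=w^\top\xi,\qquad S^0=(w^0)^\top\xi^0,\qquad t_0=\psi^*+S-S^0.
$$

By Theorem 1, with probability tending to one, $G_{S^0}\in\mathcal G^0$ and $G_{S^0+t_0}\in\mathcal G$. Then $t_0\in\mathcal T$. Lemma 4 applies to the stacked vector $(w,-w^0)$ in dimension $2J$. So (8) holds for $S-S^0$ and $\widehat V^{\rm cal}$, which proves coverage. The same lemma gives $\widehat V^{\rm cal}-V_L^{\rm cal}\to0$.

On the same event, let $t\in\mathcal T$, with $H\in\mathcal G^0$ and $H_t\in\mathcal G$. Lemma 5(i), applied in each set, gives

$$
\|H\oplus6-G_{S^0}\oplus6\|_\infty\le Ce(G),\qquad \|H_t\oplus6-G_{S^0+t_0}\oplus6\|_\infty\le Ce(G).
$$

Hence $\|G_t\oplus6-G_{t_0}\oplus6\|_\infty\le Ce(G)$. By (F4), the left side is at least $cQ(G)\min\{|t-t_0|,1\}$.

If $Q(G)\ge L^5/\sqrt J$, then $e(G)\le2Q(G)L^{-1/8}$. For large $L$, every $t\in\mathcal T$ is therefore within $CL^{-1/8}$ of $t_0$. ∎

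### Proof of Proposition 6

In each case the observed vector has the form $U\vartheta+\varepsilon+\xi$, where $\varepsilon$ has a known law and $\vartheta$ collects the unknown locations. In (i) and (ii), $U=\mathbf 1$. In (iii), the columns of $U$ are the indicators of the two families. The location of interest is $g^\top\vartheta$, with $g=1$ or $g=(1,-1)^\top$.

Give $\vartheta$ the prior $N(0,R^2I)$ and reveal $\varepsilon$. The posterior of $g^\top\vartheta$ is Gaussian, with variance equal to the error of the best linear predictor:

$$
V(R)=\min_a\left\{a^\top\Sigma a+R^2\|U^\top a-g\|^2\right\}.
$$

Let $V=\min\{a^\top\Sigma a:U^\top a=g\}$, which is $V_\infty$ or $V_\infty^{\rm cal}$. This convex quadratic problem has a Lagrange multiplier $\mu$, so

$$
a^\top\Sigma a\ge V+2\mu^\top(U^\top a-g)\qquad\text{for all }a.
$$

Hence $V-\|\mu\|^2/R^2\le V(R)\le V$.

With probability at least $1-\alpha-\beta$, the interval covers its target and has length at most $\ell$. The posterior law of the target is a translate of $G\oplus V(R)$ in (i), and of $N(0,V(R))$ in the other cases. The largest mass that this law gives to an interval of length $\ell$ is therefore at least $1-\alpha-\beta$. As $R\to\infty$, the laws converge in total variation to $G\oplus V$ and $N(0,V)$. This proves the bounds involving $V_\infty$ and $V_\infty^{\rm cal}$.

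For Gaussian $G$, do not reveal $\varepsilon$, and absorb it into the noise instead. The covariance becomes $\Sigma+\tau^2I$, and $a^\top(\Sigma+\tau^2I)a\ge V_\infty+\tau^2/J$ whenever $a^\top\mathbf 1=1$. ∎

### Proof of Proposition 7

In the original units, $n\,w^\top\Sigma w=\|\sum_jw_jD_j\|_{L^2}^2$. Let $\delta$ be the distance from zero to the affine hull of the support of the population. Almost surely every $D_j$ lies in the support, so $nV_\infty\ge\delta^2$.

Given $\epsilon>0$, choose support points $x_1,\dots,x_m$ and coefficients $a_i$ summing to one with $\|\sum_ia_ix_i\|\le\delta+\epsilon$. By the strong law, the ball of radius $\epsilon/\sum_i|a_i|$ around each $x_i$ contains a positive limiting fraction of the $D_j$. Spread $a_i$ evenly over those indices.

The resulting weights have $J\|w\|^2=O(1)$, so they are eventually admissible. They also satisfy $\|\sum_jw_jD_j\|\le\delta+2\epsilon$. Let $\epsilon\downarrow0$ along a sequence. ∎

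## Appendix B. Bounds for the filter and the sampling noise

We keep $\sigma=1$ and assume (A1)–(A4).

**Lemma 1 (Matrix bounds).** *The matrices $A$ and $M=I-A$ are symmetric, with operator norm at most one. The rows of $M$ and $B$ have norm at most $2L/\sqrt J$. Moreover,*

$$
\|B\|_{\rm op}\le2\sqrt L,\qquad 0\le d_j\le4,\qquad \|A\widehat\Sigma A\|_F\le J/L .
$$

*Proof.* We have $\Gamma_{jj}\le4$ and $\operatorname{tr}\Gamma\le J$. Let $M_0=\Gamma(\Gamma+\lambda I)^{-1}$, so that $0\preceq M_0\preceq P$. Then

$$
A=P-M_0,\qquad M=M_0+\mathbf 1\mathbf 1^\top/J,\qquad B=M_0+\mathbf 1(\mathbf 1/J-w)^\top .
$$

Since $M_0^2\preceq\Gamma/(4\lambda)$, the rows of $M_0$ have squared norm at most $1/\lambda=L^2/J$. Also $\|w-\mathbf 1/J\|^2\le L/J$. The bounds on rows and operator norms follow.

The matrix $A\widehat\Sigma A=\lambda^2\Gamma(\Gamma+\lambda I)^{-2}$ is bounded above by both $\Gamma$ and $(\lambda/4)I$. So $d_j\le4$, and its squared Frobenius norm is at most $\lambda J/4\le J^2/L^2$. ∎

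**Lemma 2 (The weakly correlated noise averages out).** *The mixture $\nu=J_0^{-1}\sum_{j\in I_3}N(\eta_j,5-d_j)$ satisfies $E\,W_1(\nu,N(0,5))\le CL^{-1/4}$.*

*Proof.* Fix $x$ and put

$$
U_j=\Phi\left(\frac{x-\eta_j}{\sqrt{5-d_j}}\right)-\Phi(x/\sqrt5),\qquad Y(x)=\frac1{J_0}\sum_{j\in I_3}U_j .
$$

By (F2),

$$
EY(x)^2\le C/J+J^{-2}\sum_{j\ne l}E\,U_jU_l .
$$

Since $5-d_j\ge1$, the product $U_jU_l$ has bounded derivatives up to order three in $(\eta_j,\eta_l)$. Its expectation would be zero if these variables were independent, with laws $N(0,d_j)$ and $N(0,d_l)$.

Lemma 1 gives $|(AX_i)_j|\le|X_{ij}|+2L|X_i|_J$, so $E|(AX_i)_j|^3\le CL^3$. With $\Omega=A\Sigma A$, (F3) yields

$$
|E\,U_jU_l|\le C\left(L^3/\sqrt n+|\Omega_{jl}|+|\Omega_{jj}-d_j|+|\Omega_{ll}-d_l|\right).
$$

Let $\Delta=\Sigma-\widehat\Sigma$, so that $\|\Delta\|_F\le J\rho$. By Lemma 1,

$$
J^{-2}\sum_{j,l}|\Omega_{jl}|\le\|\Omega\|_F/J\le1/L+\rho .
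$$

For the diagonal, use $\Omega-A\widehat\Sigma A=\Delta-M\Delta-A\Delta M$ and $\|M\|_F\le2L$. By Cauchy–Schwarz,

$$
J^{-1}\sum_j|\Omega_{jj}-d_j|\le\rho+2\|M\|_F\|\Delta\|_F/J\le\rho+4L\rho .
$$

By (A4), it follows that $EY(x)^2\le C/L$.

The expected second moment of $\nu$ is at most $5+E|\xi^\circ|_J^2\le C$. Chebyshev's inequality therefore also gives $E|Y(x)|\le C/x^2$. Thus

$$
E\,W_1(\nu,N(0,5))\le C\int\min\{L^{-1/2},x^{-2}\}\,dx\le CL^{-1/4}.\qquad∎
$$

**Lemma 3 (Recovery of the shared factors).** *There is an event $\mathcal E$ with $\Pr(\mathcal E^c)\le C/L$ such that*

$$
Q(G)\,E\left[|\widehat u-B\xi|_J1_{\mathcal E}\right]\le C\left\{Q(G)L^{-1/2}+L^{7/2}J^{-1/2}\right\}.
$$

*Proof.* Let

$$
k(a)=\int f'(x-a)\,dG(x),\qquad k^*=\sup_ak(a),\qquad t=L^3/\sqrt J,\qquad \bar k=\max\{k^*,t\}.
$$

Since $|f''|\le2f'/L$, we have $|k'|\le2k^*/L$. Since $f'\ge1/2$ on $[-1/2,1/2]$, we have $Q(G)\le2k^*$.

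*The slope.* Let $\delta=\sup_a|\widehat k(a)-k(a)|$. Given $\xi$ and the split, $\widehat k(a)$ has mean $J_0^{-1}\sum_{l\in I_1}k(a-\xi_l)$. The function $f'$ has total variation two. So (F1) gives

$$
E[\delta\mid\xi,\text{split}]\le C\left(J^{-1/2}+k^*|\xi|_J/L\right).
$$

Because $J^{-1/2}\le\bar k/L$, it follows that

$$
E\delta+E[\delta|\xi|_J]\le C\bar k/L. \tag{9}
$$

Set $\mathcal E=\{\delta\le\bar k/4\}$. Then $\Pr(\mathcal E^c)\le C/L$. Note that $\widehat\kappa$ is within $\delta$ of both $k^*$ and $k(\widehat a)$.

*When the filter is not used.* If $\mathcal E\cap\{\widehat\kappa<t\}$ is nonempty, then $k^*\le4t/3$, and hence $Q(G)\le3t$. On this event $\widehat u=0$. Its contribution to the required bound is at most

$$
3t\,\|B\|_{\rm op}\,E|\xi|_J\le CL^{7/2}J^{-1/2}.
$$

*When the filter is used.* On $\mathcal E\cap\{\widehat\kappa\ge t\}$ we have $\widehat\kappa\ge3\bar k/4$. Define

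$$
g(u)=\int f(x+u-\widehat a)\,dG(x).
$$

Then $|g|\le L$, $0\le g'\le k^*$, $|g''|\le2k^*/L$ and $g'(0)=k(\widehat a)$. Put

$$
\zeta_l=f(\widehat\psi_l-\widehat a)-g(\xi_l),\qquad b_l=g(\xi_l)-g(0)-\widehat\kappa\xi_l,\qquad s_l=(J/J_0)1\{l\in I_2\}.
$$

Write $\odot$ for the coordinatewise product. Since $B\mathbf 1=0$,

$$
\widehat u-B\xi=\frac{g(0)}{\widehat\kappa}B(s-\mathbf 1)+\frac1{\widehat\kappa}B(s\odot\zeta)+B\{(s-\mathbf 1)\odot\xi\}+\frac1{\widehat\kappa}B(s\odot b). \tag{10}
$$

We bound the expected $|\cdot|_J$-norm of each term on the event in question. By Lemma 1, $\|B\|_F\le2L$.

For the first term, (F2) gives $E|B(s-\mathbf 1)|_J\le CL/\sqrt J$. Since $|g(0)|/\widehat\kappa\le L/t$, this term contributes at most $C/L$.

For the second, condition on $\xi$, the split and the targets indexed by $I_1$. The $\zeta_l$ with $l\in I_2$ are then independent, centered and bounded by $2L$. So $E|B(s\odot\zeta)|_J\le CL^2/\sqrt J$, and this term also contributes at most $C/L$.

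For the third, write $\xi=\xi^\circ+r$. Apply (F2) conditionally on $\xi^\circ$, and apply the operator norm bound to the part involving $r$. The contribution is at most $C(L/\sqrt J+\sqrt L\rho)\le C/L$.

For the fourth, note that $u\mapsto g(u)-g'(0)u$ is $k^*$-Lipschitz. Taylor's theorem, applied at $\xi_l^\circ$, gives

$$
|b_l|\le\delta|\xi_l|+k^*(\xi_l^\circ)^2/L+k^*|r_l| .
$$

By (9) and the fourth moment bound, $E|b|_J\le C\bar k/L$. Since $\|B\|_{\rm op}\le2\sqrt L$ and $\widehat\kappa\ge3\bar k/4$, this term contributes at most $CL^{-1/2}$.

Adding the four bounds and multiplying by $Q(G)$ completes the proof. ∎

**Lemma 4 (The pooled error).** *Let $a$ be nonrandom with $J\|a\|^2\le4L$. Then*

$$
|a^\top(\Sigma-\widehat\Sigma)a|\le J\|a\|^2\rho .
$$

*If the first three derivatives of $\varphi$ are bounded by $b$, and $Z\sim N(0,1)$, then*

$$
\left|E\varphi(a^\top\xi)-E\varphi\big((a^\top\widehat\Sigma a)^{1/2}Z\big)\right|\le Cb/L .
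$$

*Proof.* The first claim follows from $\|\Sigma-\widehat\Sigma\|_F\le J\rho$. For the second, Cauchy–Schwarz gives $E|a^\top r|\le2\sqrt L\rho$ and $E|a^\top X_i|^3\le CL^{3/2}$. By (F3), the difference is at most

$$
Cb\left(\sqrt L\rho+L^{3/2}/\sqrt n+L\rho\right)\le Cb/L.\qquad∎
$$

For the last lemma, fix an even Schwartz probability density $p$ whose Fourier transform $\mathcal Fp$ is supported in $[-1,1]$. One example is the normalized square of the Fourier transform of a smooth even bump supported in $[-1/2,1/2]$. Put $b=8h^2$ and $p_b(x)=p(x/b)/b$.

**Lemma 5 (Deterministic inversion).** *For all sufficiently large $L$, the following hold.*

*(i) If $H,H'\in\mathcal G$, then*
$$Q(H')\le C\{Q(H)+L^4J^{-1/2}\},\qquad \|H\oplus6-H'\oplus6\|_\infty\le Ce(H).$$

*(ii) For any laws $H$ and $H'$,*
$$\|(H-H')*p_b\|_\infty\le CL^{1/16}\|H\oplus6-H'\oplus6\|_\infty .$$

*(iii) For any law $H$ and every $x$,*
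$$H(x-h)-Ch^2Q(H)\le(H*p_b)(x)\le H(x+h)+Ch^2Q(H).$$

*Proof.* (i) The smoothed laws differ by at most $e(H)+e(H')$. Convolution does not increase $Q$, so (F4) gives

$$
Q(H')\le CQ(H'\oplus6)\le C\{Q(H)+e(H)+e(H')\}.
$$

For large $L$, the term $CL^{-1/8}Q(H')$ on the right can be absorbed on the left. This proves the first bound. It implies $e(H')\le Ce(H)$, which proves the second.

(ii) Let $\widetilde p$ have Fourier transform $\chi(\omega)=(\mathcal Fp)(b\omega)e^{3\omega^2}$. Then $p_b=\widetilde p*N(0,6)$. By Cauchy–Schwarz and Plancherel's identity, for $b\le1$,

$$
\|\widetilde p\|_1\le C(\|\chi\|_2+\|\chi'\|_2)\le Cb^{-3/2}e^{3/b^2}\le Ce^{4/b^2}=CL^{1/16}.
$$

Young's inequality gives the claim.

(iii) The mass of $p_b$ beyond distance $u$ from zero is at most $Cb^2/u^2$. Split $(x+h,\infty)$ into unit intervals. The part of $H$ on this half-line contributes to $(H*p_b)(x)$ at most

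$$
CQ(H)\,b^2\sum_{i\ge0}(h+i)^{-2}\le CQ(H)\,b^2/h^2\le Ch^2Q(H).
$$

The rest of $H$ contributes at most $H(x+h)$. The lower bound follows in the same way from the half-line $(-\infty,x-h]$. ∎
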